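# Weight Ensembling Provably Beats Early Stopping and Decoding in a Solvable Model of Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating an early and a late checkpoint of supervised finetuning (SFT), known as WiSE-FT, has been observed to raise Pass@1 and Pass@K together. We prove that no stopping time and no decoder can reproduce this gain, in an autoregressive linear model with Gaussian features and many candidates per step. We solve the model's cross-entropy gradient flow, uniformly over all training times, and find the exact Pass@K exponent of every checkpoint. Under a natural condition on the target, and unless SFT already solves the task, WiSE-FT beats the best checkpoint with its best decoder if and only if the features are anisotropic. The advantage is exponential in the trace length. Its largest possible size follows a square-root law: one sample from WiSE-FT can succeed where every checkpoint needs $N^{1/2-\varepsilon}$ guesses among $N$ traces, and $1/2$ is optimal. Finally, for a Gaussian correction to a fixed base score, an average of checkpoints attains the best Pass@K exponent of *any learning algorithm* at every budget.

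## 1 Introduction

When solutions can be verified, a reasoning model is useful as soon as one of its $K$ attempts is right. Long SFT runs tend to lower this probability, Pass@K, even while Pass@1 rises (Cobbe et al., 2021). Dang et al. (2025) connected the decline to a collapse in the diversity of traces. They found that WiSE-FT (Wortsman et al., 2022) improves both metrics, whereas early stopping and high temperatures give up one to gain the other.

Their theory concerns the collapse, and it leaves the success of the remedy unexplained. Interpolation moves the weights back toward the start of training, as early stopping does. It also shrinks the learned logits, as a high temperature does. Experiments cannot rule out that a better decoder, applied to a better checkpoint, would do just as well. We therefore ask:

> *Does weight ensembling reach a Pass@K that no checkpoint reaches with any decoder, and if so, could any other method do better?*

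We answer both parts in a multi-step, anisotropic version of the Gaussian model that Dang et al. use to illustrate collapse.

- **Better Than Every Checkpoint and Decoder.** WiSE-FT gains an exponential factor at $K=1$ and at every budget below the one that SFT needs. The competing decoder may read all logits in the tree of traces and use unlimited computation (Theorem 1).
- **A Sharp Limit on the Gain.** Interpolating two checkpoints can double the number of bits of search that a model saves, and it can never do more (Theorem 2).
- **Optimal Use of the Data.** For a Gaussian correction to a fixed base score, averaging checkpoints of an ordinary SFT run is Bayes-optimal among all learners. It solves the task at $K=1$ from strictly fewer demonstrations than any checkpoint needs (Theorem 3).

We state these results in §4. They rest on two further theorems. In §5 we reduce the entire SFT trajectory to a finite-dimensional differential equation, which exhibits diversity collapse. In §6 we compute Pass@K at every temperature and prove a matching ceiling for all decoders. All proofs are in the appendices.

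## 2 Related Works

**Diversity collapse and decoding:** Dang et al. (2025) bound Pass@K by a bias and a variance term. They relate collapse during SFT to the divergence of the weights on separable data (Soudry et al., 2018). Xiong and Singh (2026) prove collapse for reweighted SFT objectives, and observe empirically that merging with the base model beats early stopping. Chen et al. (2025) bound the coverage of next-token prediction, and Banayeeanzade et al. (2026) prove limits for decoders that truncate the token distribution. These works do not prove a separation between interpolation and early stopping.

**Theory of checkpoint averaging:** The closest results concern squared loss. Exponentially weighted averages of the training path reproduce ridge regression (Neu and Rosasco, 2018; Tibshirani, 2022), and tuned ridge has Bayes risk at most that of early stopping (Ali et al., 2019). Theorem 3(b) adapts this averaging identity to a nonlinear flow whose weights diverge. Hao et al. (2025) show that interpolation improves under-regularized ridge finetuning. Wang et al. (2026) show that signed checkpoint ensembles can beat optimal stopping in least squares, and give an example with convex weights. For logistic loss on Gaussian mixtures, early stopping attains minimax *rates* (Buna et al., 2026). Our comparison needs exact constants, because they enter the exponent of Pass@K.

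**Softmax over many random candidates:** The function $F$ below is the free energy of the random energy model (Derrida, 1981). Related extreme-value effects govern the capacity of linear associative memories (Barnfield et al., 2026) and a learning flow for multiple-instance regression (Levien and GrandPre, 2026). Planted paths in Gaussian trees were studied by Arias-Castro et al. (2008). Our decoder ceiling is the hypothesis-testing converse of channel coding (Polyanskiy et al., 2010), and our comparison of trajectories uses the variational inequality for convex gradient flows (Ambrosio et al., 2005).

## 3 Preliminaries and Setup

### 3.1 Problems, Decoders, and Pass@K

A problem is a tree of depth $H$ with $V$ candidate steps after each prefix. One of its $V^H$ traces, $y^\star$, is correct, and it is uniformly distributed. Put $\ell=2\log V$. Given $y^\star$, the edges carry independent whitened features

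$$\xi\sim\mathcal N(\sqrt\ell\,\mu,\,I_d)\ \text{ on } y^\star,\qquad \xi\sim\mathcal N(0,I_d)\ \text{ elsewhere}.$$

A model $w\in\mathbb R^d$ gives each edge the logit $\sqrt\ell\,\langle w,\xi\rangle$. The case $H=1$, $V=2$ is logistic regression on a Gaussian mixture, as in Appendix A of Dang et al. We call

$$z(w)=\langle w,\mu\rangle/\|w\|$$

the *alignment* of $w$.

Sampling at temperature $T$ draws each step from the softmax of the logits divided by $T$. If $\rho_x$ is the resulting probability of $y^\star$ on problem $x$, then $\mathrm{Pass@K}=\mathbb E_x[1-(1-\rho_x)^K]$.

More generally, a **decoder** is any randomized procedure that reads all of one model's logits on the problem and submits $K$ complete traces. It may see the verifier's verdict after each trace. Its Pass@K is the probability that some submission equals $y^\star$. This covers top-k, nucleus, min-p, beam search, and listing the $K$ most likely traces.

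We write budgets as $K=\lceil V^{\kappa H}\rceil$ with $\kappa\in[0,1)$ fixed, so $\kappa=0$ is Pass@1. Theorem 5 shows that the best decoder achieves $\mathrm{Pass@K}=V^{-H(E(\kappa,z)+o(1))}$, where

$$E(\kappa,z)=\big(\sqrt{1-\kappa}-z\big)_+^2. \tag{1}$$

A model with $z<1$ thus needs about $V^{(1-z^2)H}$ attempts. In this sense $z^2$ is the fraction of the bits of search that it saves.

### 3.2 Training Pipeline and WiSE-FT

Split $\mathbb R^d$ into orthogonal blocks with projections $P_0,\dots,P_J$. Block $0$ is a single frozen coordinate, which carries any part of the base score that finetuning cannot change. Block $j\ge1$ has dimension $d_j$, and its raw features $\sqrt{\lambda_j}P_j\xi$ have variance $\lambda_j$, where $\lambda_1>\dots>\lambda_J>0$. The matching raw weights are $\sqrt{\ell/\lambda_j}\,P_jw$. The number of blocks and their variances are arbitrary constants. Put $\lambda_0=0$ and $\Lambda=\sum_j\lambda_jP_j$.

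The training set consists of $n/H$ independent problems with their correct traces, giving $n$ demonstrated steps. **SFT** is gradient flow in the raw weights on the average next-step cross-entropy, started from a base model $w_0$. **WiSE-FT** returns $\delta w_0+(1-\delta)w_t$.

Write $\mu=w_0+\Delta$ with $P_0\Delta=0$, so that $\Delta$ is what the base model has yet to learn. We let $V\to\infty$. The sizes $n$ and $H$ may depend on $V$ arbitrarily, and may be far larger than $V$. We assume

$$\frac{d_j}{n\ell}\to\alpha_j>0,\qquad \|P_j\Delta\|^2\to s_j,\qquad \langle P_jw_0,\Delta\rangle\to0\qquad(j\ge1),\qquad \sum_{j\ge1}(\alpha_j+s_j)>1. \tag{2}$$

The numbers $\beta_j=\|P_jw_0\|^2$ are fixed, with $\beta=\sum_{j\ge0}\beta_j>0$.

The third condition in (2) says that the base model is calibrated in each block: what it lacks is uncorrelated with what it knows. The last condition is overparameterization. It holds, for example, if $d\ge(2+\varepsilon)n\log V$. All limits are in probability over the training set.

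### 3.3 The Limiting Trajectory

We track one coordinate $h_a$ for each of the following *components* $a$.

| Component | Speed $\lambda_a$ | Mass $M_a$ | Reliability $r_a$ | Initial value $h^0_a$ |
|---|---|---|---|---|
| base part of block $j\ge0$, if $\beta_j>0$ | $\lambda_j$ | $\beta_j$ | $1$ | $1$ |
| update in block $j\ge1$ | $\lambda_j$ | $s_j+\alpha_j$ | $s_j/(s_j+\alpha_j)$ | $0$ |

A subscript $j$ on $M$, $r$ or $h$ always refers to an update component. Let $\langle g,h\rangle_M=\sum_aM_ag_ah_a$ and $z(h)=\langle h,r\rangle_M/\|h\|_M$. Theorem 4 shows that SFT follows

$$\dot h_a=\lambda_a\Big(1-\frac{h_a}{b}\Big),\qquad b=\max\{1,\|h\|_M\},\qquad h(0)=h^0. \tag{3}$$

The best alignments available from early stopping and from interpolation are

$$z_{\rm SFT}=\sup_{t\ge0}z(h(t)),\qquad z_{\rm WiSE}=\sup_{t\ge0,\ \delta\in[0,1]}z\big(\delta h^0+(1-\delta)h(t)\big).$$

## 4 Improving Pass@1 and Pass@K by WiSE-FT

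If $z_{\rm SFT}\ge1$, every exponent in (1) is already zero. We therefore study $z_{\rm SFT}<1$. Our condition on the target is

$$\frac{s_1}{\alpha_1\lambda_1}\le\dots\le\frac{s_J}{\alpha_J\lambda_J},\qquad s_J>0. \tag{4}$$

Up to a common factor, these ratios are the mean squares of the raw weights of $\Delta$. So (4) says that the missing weights are no larger on features of high variance. It holds for an isotropic random correction, and for a correction whose raw feature mean is spread evenly over the coordinates.

**Theorem 1 (WiSE-FT Beats Every Checkpoint and Decoder).** *Assume (4) and $z_{\rm SFT}<1$. Then $z_{\rm WiSE}>z_{\rm SFT}$ if and only if $J\ge2$.*

*In that case there are fixed $t$ and $\delta\in(0,1)$ whose WiSE-FT model has limiting alignment $z_W>z_{\rm SFT}$. For every $\kappa\in[0,1-z_{\rm SFT}^2)$:*

1. *The supremum of Pass@K over all checkpoints and all decoders is $V^{-H(E(\kappa,z_{\rm SFT})+o(1))}$, which tends to $0$.*
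2. *Sampling from this WiSE-FT model at a suitable temperature achieves the strictly smaller exponent $E(\kappa,z_W)$. If $\kappa>(1-z_W^2)_+$, its Pass@K tends to $1$.*

By continuity, a sufficiently early SFT checkpoint can replace the base model, as in the variant of Dang et al.

The proof shows that the best checkpoint always gives too little weight to the base model. Training must continue in order to learn the slow blocks, and meanwhile it overfits the fast ones. The stopping time controls both which blocks are learned and how strongly. Interpolation controls the strength separately. With isotropic features the two controls coincide.

Condition (4) has no slack. Take $\beta<1$ and $s_j/\alpha_j=e^{\lambda_jt_0}-1$ with $t_0$ small. The ratios in (4) then agree within a factor $1+O(t_0)$. Yet $h(t_0)=r$, which maximizes $z$, so interpolation cannot help.

**Earlier Reward in RL.** With binary rewards and no regularizer, REINFORCE and GRPO make no update until some rollout succeeds. By Theorem 1 at $\kappa=0$ and a union bound, this takes at least $V^{H((1-z_{\rm SFT})^2-o(1))}$ rollouts from any checkpoint. From the WiSE-FT model, $V^{H((1-z_W)_+^2+o(1))}$ rollouts on independent problems suffice.

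### 4.1 How Large Can the Gain Be?

**Theorem 2 (Square-Root Law).**

*(a) Every convex combination of $m$ points of the trajectory satisfies $z^2\le m\,z_{\rm SFT}^2$.*

*(b) For all $\beta\in(0,1)$ and $\varepsilon>0$, some instance of Theorem 1 with $J=2$ has $z_{\rm SFT}^2\le\beta+\varepsilon$ and $z_{\rm WiSE}^2\ge2\beta-\varepsilon$.*

*(c) Let $H=V^{o(1)}$. For each $\kappa<1/2$ there is an instance in which WiSE-FT has $\mathrm{Pass@1}\to1$, while every checkpoint with every decoder has $\mathrm{Pass@K}\to0$. For $\kappa>1/2$ there is no such instance.*

In the extremal instance, SFT first fits uninformative features of high variance, and these drown the base model's signal. It learns the informative features only later. Each checkpoint then makes use of one source of information, and the interpolation uses both.

### 4.2 Optimality among All Learners

A *learner* is any procedure that sees the base model, the training set and all features of the test problem, and then submits $K$ traces. It need not be linear or efficient.

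**Theorem 3 (Weight Ensembling Is Bayes-Optimal).** *Suppose the base score is a fixed offset, so $\beta=\beta_0$. Let the raw weights of $\Delta$ be independent $\mathcal N(0,1/(\gamma n))$ for some $\gamma>0$, so that $r_j=\lambda_j/(\lambda_j+\gamma)$. Let $n/H\to\infty$, and put $z_{\rm opt}=\|r\|_M$.*

*(a) Every learner has $\mathrm{Pass@K}\le V^{-H(E(\kappa,z_{\rm opt})-o(1))}$ with probability tending to one.*

*(b) If $z_{\rm SFT}<1$, then WiSE-FT between the base model and an exponentially weighted average of the checkpoints has limiting alignment exactly $z_{\rm opt}$. This one model attains (a) for every $\kappa$ by a choice of temperature. So does a convex combination of at most $J$ checkpoints.*

*(c) If $J\ge2$ and the parameters satisfy $z_{\rm opt}=1$, then $z_{\rm SFT}<1$ on a neighborhood of those parameters.*

The ensemble in (b) is explicit. In the clock $d\tau=dt/b$, it weights the checkpoints by $\gamma e^{-\gamma\tau}d\tau$ and uses

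$$1-\delta=\Big(\int_0^\infty\gamma e^{-\gamma\tau}\,b\,d\tau\Big)^{-1}.$$

More data lowers each $\alpha_j$ and raises $z_{\rm opt}$. Part (c) therefore gives an interval of sample sizes on which $z_{\rm SFT}<1<z_{\rm opt}$, whatever the anisotropic spectrum. On that interval the ensemble has $\mathrm{Pass@1}\to1$ when $H=V^{o(1)}$, while every checkpoint needs $V^{\Omega(H)}$ attempts with any decoder.

## 5 Diversity Collapse along the SFT Trajectory

Let $\sqrt\ell\,\hat\mu$ be the average feature of the $n$ demonstrated steps. Give each base component the vector $v_a=P_jw_0$, and each update component the vector $v_a=P_j(\hat\mu-w_0)$. We index checkpoints by a clock $t$ whose rate is the model's average probability of a wrong step on the training set. This relabels the checkpoints without changing them.

**Theorem 4 (Exact SFT Dynamics).** *Under (2),*

$$\sup_{t\ge0}\ \frac{\big\|w_t-\sum_ah_a(t)v_a\big\|}{1+t}\longrightarrow0,$$

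*and $\|h(t)\|_M\asymp1+t$. Hence $\|w\|/\|h\|_M\to1$ and $z(w)-z(h)\to0$, uniformly over all checkpoints and their convex combinations.*

The trajectory has two phases. While $\|h\|_M<1$, the base components stay fixed and $h_j=1-e^{-\lambda_jt}$. Afterwards the equation is nonlinear and the weights diverge.

In the second phase, Theorem 5 below gives the Pass@K exponent at $T=1$ as $\big(1-z-\kappa/(2\|h\|_M)\big)_+^2$. For fixed $t$ in this phase and $\kappa>0$, it follows that

$$\mathrm{Pass@K}\le K^{1/\|h(t)\|_M+o(1)}\cdot\mathrm{Pass@1}.$$

The exponent of $K$ tends to zero as training continues, so repeated sampling loses its value. This is the form that diversity collapse takes in the model.

## 6 The Tradeoff between Pass@1 and Pass@K

Define

$$F(\sigma)=\max_{0\le\theta\le1}\Big\{\theta\sigma+\frac{1-\theta^2}{2}\Big\}=\begin{cases}(1+\sigma^2)/2,&\sigma\le1,\\ \sigma,&\sigma\ge1.\end{cases}$$

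**Theorem 5 (Temperature and the Decoding Ceiling).**

*(a) Suppose $\|w\|/T\to\sigma>0$ and $z(w)\to z\ge0$. Sampling at temperature $T$ has $\mathrm{Pass@K}=V^{-H(I+o(1))}$, where*

$$I=\max_{0\le y\le\sigma}(2yD-y^2),\qquad D=\frac{F(\sigma)-\kappa/2}{\sigma}-z.$$

*If $D<0$, and either $\kappa>0$ or $H=V^{o(1)}$, then $\mathrm{Pass@K}\to1$.*

*(b) With $\Phi$ the standard normal distribution function, every decoder satisfies*

$$\mathrm{Pass@K}\le\Phi\Big(\Phi^{-1}(K/V^H)+|z(w)|\sqrt{H\ell}\Big)=V^{-H(E(\kappa,|z(w)|)+o(1))}.$$

*(c) The choice $\sigma=\sqrt{1-\kappa}$ gives $I=E(\kappa,z)$. If $0<z<\sqrt{1-\kappa}$, it is the only optimal choice for $\kappa>0$, and for $\kappa=0$ the optimal choices are exactly $\sigma\ge1$.*

Dang et al. suspected that decoding for diversity carries an unavoidable tradeoff. Part (c) confirms this for a fixed temperature, since Pass@1 requires $\sigma\ge1$ and Pass@K requires $\sigma<1$. A decoder that mixes two temperatures can attain both exponents, but no decoder can cross the ceiling in (b).

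WiSE-FT raises that ceiling. Take any checkpoint at any temperature, and sample the model of Theorem 1 with the same $\sigma$. Its value of $D$ is smaller for every $\kappa$. A single model at a single temperature therefore improves every positive exponent at once.

## 7 Discussion

In this model, the advantage of weight ensembling is informational. The logits of the interpolated model say more about the correct trace than the logits of any checkpoint, so no amount of search closes the gap. In the setting of Theorem 3, the checkpoints of one overtrained run together support the best Pass@K exponents that the data allow.

The theorems concern linear scores, Gaussian features, one correct trace per problem, gradient flow and large $V$. The coefficient $\delta$ is tuned rather than fixed at $1/2$. Theorem 1 allows a fully trainable base model, while Theorem 3 needs a fixed base score. Learned features and problems with many correct traces remain open.

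## A Notation and Tools

Constants $c,C>0$ depend only on the fixed parameters. "With high probability" means with probability tending to one as $V\to\infty$. We use the following standard facts (Boucheron et al., 2013; Vershynin, 2012).

- An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\Pr(f\ge\mathbb Ef+x)\le e^{-x^2/(2L^2)}$.
- For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.
- For $\varepsilon\le1$, the unit ball and the unit sphere of $\mathbb R^q$ have $\varepsilon$-nets of size at most $(3/\varepsilon)^q$.
- A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

We also use the Fenchel–Bunt theorem (Eggleston, 1958): a point in the convex hull of a connected subset of $\mathbb R^J$ is a convex combination of at most $J$ of its points.

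## B SFT Theory

### B.1 Overview and Setup

At demonstrated step $i$, write the correct feature as $\sqrt\ell\mu+\zeta_i$ and the wrong ones as $\xi_{i1},\dots,\xi_{i,V-1}$. Then $\hat\mu=\mu+\bar\zeta/\sqrt\ell$, where $\bar\zeta$ is the mean of the $\zeta_i$. Define the convex functions

$$G_i(w)=\frac1\ell\log\sum_ke^{\sqrt\ell\langle w,\xi_{ik}\rangle},\qquad x_i(w)=G_i(w)-\Big\langle w,\mu+\frac{\zeta_i}{\sqrt\ell}\Big\rangle,\qquad X(w)=F(\|w\|)-\langle w,\hat\mu\rangle.$$

The training loss is $\frac1n\sum_i\log(1+e^{\ell x_i})$. Gradient flow in the raw weights moves $w$ with velocity $-\Lambda\frac1n\sum_iq_i\nabla x_i$, where $q_i=(1+e^{-\ell x_i})^{-1}$. The clock $t$ runs at rate $\frac1n\sum_iq_i$, so

$$\dot w=-\Lambda\sum_ip_i\nabla x_i(w),\qquad p_i=q_i\Big/\sum_kq_k. \tag{5}$$

The clock covers $[0,\infty)$. Otherwise $w$ would stay bounded, because each $\nabla x_i$ is bounded, and the clock's rate would stay bounded away from zero.

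We compare (5) with the gradient flow of $X$ using two one-sided estimates. The *average* of the $x_i$ is at least about $X$ everywhere (Lemma 8). Their *maximum* is at most about $X$ along a slightly corrected copy of the ideal path (Lemma 9).

### B.2 Proof of Theorem 4

We have $\|P_j\bar\zeta\|^2/\ell\to\alpha_j$ for $j\ge1$. The inner product of $\bar\zeta/\sqrt\ell$ with any bounded independent vector tends to zero. With (2), this gives

$$\langle v_a,v_{a'}\rangle\to M_a\mathbf 1\{a=a'\},\qquad\langle v_a,\mu\rangle\to M_ar_a. \tag{6}$$

Let $w^\circ(t)=\sum_ah_a(t)v_a$. By (3), $\dot w^\circ=\Lambda(\hat\mu-w^\circ/b)$. Also $\nabla X(w)=w/\max\{1,\|w\|\}-\hat\mu$. So (6) gives $\dot w^\circ=-\Lambda\nabla X(w^\circ)+o(1)$, uniformly in $t$.

Fix a small $\eta>0$ and apply Lemmas 8 and 9 with $\varepsilon=\eta^2$. Let $1+t_k=(1+\eta)^k$ for $k\ge0$, and let $e_k$ be the correction that Lemma 9 provides for $w^\circ(t_k)$. Let $u(t)$ interpolate linearly between the points $w^\circ(t_k)+e_k$.

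For $t,t'\in[t_k,t_{k+1}]$ we have $\|u(t)-w^\circ(t')\|\le C\eta(1+t)$. Each $x_i$ is convex and $X$ is $C$-Lipschitz. Therefore

$$\max_ix_i(u(t))\le X(u(t))+C\eta(1+t). \tag{7}$$

The slope of $u$ is the average of $\dot w^\circ$ over the interval, plus $(e_{k+1}-e_k)/(t_{k+1}-t_k)=O(\eta)$. Moreover,

$$\|\nabla X(v)-\nabla X(v')\|\le\frac{2\|v-v'\|}{\max\{1,\|v\|\}},$$

and $\|w^\circ(t')\|\ge c(1+t)$ by Lemma 6. Hence

$$\dot u=-\Lambda\nabla X(u)+O(\eta). \tag{8}$$

The difference $w-u$ lies in the trainable blocks, where $\Lambda$ is invertible. Put $R^2=\langle w-u,\Lambda^{-1}(w-u)\rangle$. By (5), (8) and convexity,

$$\begin{aligned}\tfrac12\tfrac{d}{dt}R^2&\le\sum_ip_i\langle u-w,\nabla x_i(w)\rangle+\langle w-u,\nabla X(u)\rangle+C\eta R\\&\le\Big[\max_ix_i(u)-X(u)\Big]+\Big[X(w)-\sum_ip_ix_i(w)\Big]+C\eta R.\end{aligned}$$

The weights $p_i$ are ordered in the same way as the numbers $x_i(w)$. Chebyshev's sum inequality and Lemma 8 give

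$$\sum_ip_ix_i(w)\ge\frac1n\sum_ix_i(w)\ge X(w)-\eta^2(1+\|w\|).$$

Since $\|w\|\le C(1+t+R)$, combining this with (7) yields $\frac d{dt}R^2\le C\eta(1+t+R)$. Also $R(0)\le C\eta^2$. As long as $R\le1+t$, integration gives $R^2\le C\eta(1+t)^2$. For small $\eta$, this bound therefore holds for all $t$.

Thus $\|w_t-w^\circ(t)\|\le C\sqrt\eta\,(1+t)$ with high probability, and $\eta$ is arbitrary. The remaining claims follow from (6) and Lemma 6. For convex combinations, nonnegativity of the coordinates gives $\|\sum_k\delta_kh(t_k')\|_M\ge c\sum_k\delta_k(1+t_k')$ for any times $t_k'$. ∎

### B.3 Technical Lemmas

**Lemma 6 (The Limiting Flow).** *The solution of (3) satisfies $0\le h_a\le b$. Each $h_a$ is nondecreasing, and $c(1+t)\le\|h(t)\|_M\le C(1+t)$.*

*Proof.* Nonnegativity and the upper bound on the norm are immediate from (3). Let $g_a=b-h_a$. For almost every $t$,

$$\dot g_a=-\frac{\lambda_a}{b}g_a+\frac{\mathbf 1\{\|h\|_M>1\}}{b^2}\sum_{a'}M_{a'}h_{a'}\lambda_{a'}g_{a'}.$$

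This linear system has bounded coefficients, its off-diagonal coefficients are nonnegative, and $g(0)\ge0$. Hence $g\ge0$ and $\dot h_a=\lambda_ag_a/b\ge0$.

Let $\bar M=\sum_jM_j>1$. By Cauchy–Schwarz,

$$\frac d{dt}\sum_j\frac{M_jh_j}{\lambda_j}=\bar M-\frac1b\sum_jM_jh_j\ge\bar M-\sqrt{\bar M}>0.$$

Together with $\|h\|_M^2\ge\beta$, this gives the lower bound. ∎

**Lemma 7 (One Step).** *Write $G$ for any one of the $G_i$.*

*(i) $G(w)$ is $\|w\|/\sqrt\ell$-Lipschitz in the features, and $\mathbb EG(w)\le F(\|w\|)$. For $\sigma\ge1$, $G(\sigma w)\le\sigma G(w)$.*

*(ii) Let $1/\varepsilon$ be an integer, $u$ a unit vector, and $V$ large. With probability at least $1-\exp(-V^{\varepsilon/3})$, we have $G(\sigma u)\ge F(\sigma)-\varepsilon(1+\sigma)$ for all $\sigma\ge0$.*

*Proof.* (i) The Lipschitz bound follows by differentiation. The scaling bound is the inequality $\sum a_k^\sigma\le(\sum a_k)^\sigma$. Jensen's inequality gives $\mathbb EG(w)\le(1+\|w\|^2)/2$. This settles $\|w\|\le1$, and scaling settles $\|w\|>1$.

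(ii) Let $\theta\in\{0,\varepsilon,\dots,1-\varepsilon\}$. The number of $k$ with $\langle u,\xi_k\rangle\ge\theta\sqrt\ell$ is binomial. For large $V$, its mean is at least $2V^{1-\theta^2-\varepsilon/2}\ge2V^{\varepsilon/2}$. With the stated probability, each of these counts is at least half its mean. Then

$$G(\sigma u)\ge\theta\sigma+\tfrac12(1-\theta^2)-\tfrac\varepsilon4$$

for every $\theta$ on the grid. Rounding the maximizer in the definition of $F$ down to the grid costs at most $\varepsilon\sigma$. ∎

**Lemma 8 (Lower Bound Everywhere).** *For each $\varepsilon>0$, with high probability, $\frac1n\sum_ix_i(w)\ge X(w)-\varepsilon(1+\|w\|)$ for all $w\in\mathbb R^d$.*

*Proof.* The linear terms on the two sides agree exactly, so we bound $\frac1n\sum_iG_i$. We may assume that $1/\varepsilon$ is an integer. Let $\Xi$ be the $n(V-1)\times d$ matrix of wrong features. Since $d=O(n\ell)$, with high probability $\|\Xi\|_{\rm op}\le3\sqrt{n(V-1)}$.

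Take a $1/V$-net of the unit sphere. It has $\exp(O(n\ell^2))$ points. For a net point $u$, call $i$ *bad* if the event in Lemma 7(ii) fails. The probability that at least $\varepsilon n$ indices are bad is at most $2^n\exp(-\varepsilon nV^{\varepsilon/3})$. With high probability, every net point therefore has fewer than $\varepsilon n$ bad indices.

For a bad index, use $G_i(\sigma u)\ge\frac{\sigma}{\sqrt\ell(V-1)}\sum_k\langle u,\xi_{ik}\rangle$. By the bound on $\Xi$, bad indices contribute at least $-3\sigma/\sqrt\ell$ to the average. Since $F(\sigma)\le1+\sigma$, for large $V$ every net point satisfies

$$\frac1n\sum_iG_i(\sigma u)\ge F(\sigma)-3\varepsilon(1+\sigma)\qquad\text{for all }\sigma\ge0.$$

Moving $u$ by at most $1/V$ changes the left side by at most $\sigma\|\Xi\|_{\rm op}/(V\sqrt{n\ell})\le3\sigma/\sqrt V$. Rescaling $\varepsilon$ completes the proof. ∎

**Lemma 9 (A Small Correction Controls Every Step).** *Let $\mathcal U=\operatorname{span}\{v_a\}$. For each $\varepsilon>0$, with high probability, every $u\in\mathcal U$ has a correction $e$ with $P_0e=0$ and*

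$$\|e\|\le\varepsilon(1+\|u\|),\qquad\max_ix_i(u+e)\le X(u)+\varepsilon(1+\|u\|).$$

*Proof.* For $f\in\mathbb R^n$, write $|f|=(\frac1n\sum_if_i^2)^{1/2}$. Let $Z$ be the matrix with rows $(I-P_0)\zeta_i$, and let $\mathcal W$ be the sum of $\mathcal U$ and the row space of $Z$. The space $\mathcal W$ has dimension at most $n+2J+1$ and is independent of the wrong features. Fix a small $\eta>0$.

*Step 1: the excess is small in root mean square.* Condition on $\mathcal W$, and define

$$\Psi(w)=\big|\big((G_i(w)-F(\|w\|))_+\big)_i\big|,\qquad N(w)=\big|\big(\max_k|\langle w,\xi_{ik}\rangle|\big)_i\big|\big/\sqrt\ell.$$

For fixed $\|w\|\le1$, both are $(n\ell)^{-1/2}$-Lipschitz in the wrong features. For large $V$ we have $\mathbb EN(w)\le2$. By Lemma 7(i), $\mathbb E\Psi(w)\le\sqrt{\operatorname{Var}G_1(w)}\le\ell^{-1/2}$.

A net of fixed resolution in the unit ball or sphere of $\mathcal W$ has $e^{O(n)}$ points, whereas a deviation of fixed size has probability $e^{-\Omega(n\ell)}$. So with high probability $N\le3$ on a $\frac12$-net of the sphere, and $\Psi\le\eta/8$ on an $\eta/8$-net of the ball.

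Since $N$ is a seminorm, $N(w)\le6\|w\|$ on $\mathcal W$. Thus $\Psi$ is $7$-Lipschitz on $\mathcal W$, and $\Psi\le\eta$ on its unit ball. The scaling bound in Lemma 7(i) now gives

$$\Psi(w)\le\eta(1+\|w\|)\qquad(w\in\mathcal W).$$

Next let $y_i(u)=\langle u,\zeta_i-\bar\zeta\rangle/\sqrt\ell$. The vectors $\zeta_i-\bar\zeta$ are independent of $\mathcal U$. Their projections onto $\mathcal U$ have expected squared norm at most $2J+1$. By Markov's inequality, with high probability $|y(u)|\le\eta\|u\|$ for all $u\in\mathcal U$.

*Step 2: remove the excess.* With high probability, the smallest singular value of $Z$ is at least $c\sqrt{n\ell}$. For $f\in\mathbb R^n$, put $e(f)=\sqrt\ell\,Z^\top(ZZ^\top)^{-1}f$. Then $e(f)\in\mathcal W$, $\langle e(f),\zeta_i\rangle=\sqrt\ell f_i$, and $\|e(f)\|\le C|f|$. Define a continuous map $\mathcal T$ by

$$\mathcal T(f)_i=\Big(G_i(u+e(f))-F(\|u+e(f)\|)\Big)_+-y_i(u).$$

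By Step 1, $|\mathcal T(f)|\le2\eta(1+\|u\|)+C\eta|f|$. If $C\eta\le\frac12$, then $\mathcal T$ maps the ball $\{|f|\le4\eta(1+\|u\|)\}$ into itself. Brouwer's theorem gives a fixed point $f$. With $e=e(f)$, every $i$ satisfies

$$\begin{aligned}x_i(u+e)&=G_i(u+e)-\langle u,\hat\mu\rangle-y_i(u)-\langle e,\mu\rangle-f_i\\&\le F(\|u+e\|)-\langle u,\hat\mu\rangle-\langle e,\mu\rangle\ \le\ X(u)+C\|e\|.\end{aligned}$$

Choose $\eta$ small in terms of $\varepsilon$. ∎

## C Expected Pass@K

### C.1 Proof of Theorem 5(a)

Absorb $T$ into $w$. We write $\sigma$ and $z$ for the values at finite $V$, since replacing them by their limits changes the exponents by $o(1)$. The probability $\rho_x$ is a product of $H$ independent copies of

$$p=\Big(1+\exp\big(\ell G-\ell\sigma z-\sigma\sqrt\ell\,Y\big)\Big)^{-1},$$

where $Y$ is standard normal and independent of $G=G(w)$. Pass@K lies between $(1-e^{-1})\,\mathbb E\min\{1,K\rho_x\}$ and $\mathbb E\min\{1,K\rho_x\}$. Write $F=F(\sigma)$.

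*Upper bound.* For $\theta\in[0,1]$, we have $\min\{1,K\rho_x\}\le(K\rho_x)^\theta$. By Lemma 7(ii), for each $\varepsilon>0$ the event $G<F-\varepsilon$ has probability smaller than every power of $1/V$. On its complement, drop the $1$ in the denominator of $p$. The Gaussian moment generating function then gives

$$\mathbb Ep^\theta\le V^{-2\theta F+2\theta\sigma z+\theta^2\sigma^2+o(1)}.$$

Thus $\mathrm{Pass@K}\le V^{-H(2\theta\sigma D-\theta^2\sigma^2-o(1))}$. Optimize over $y=\theta\sigma$.

*Lower bound.* Take $y=\min\{D_+,\sigma\}$. The event $\{Y\ge y\sqrt\ell,\ G\le F+\varepsilon\}$ has probability $V^{-y^2-o(1)}$. If it occurs at all $H$ steps, then for large $V$,

$$\min\{1,K\rho_x\}\ge V^{-H(2\sigma(D-y)_++3\varepsilon)}.$$

Finally, $y^2+2\sigma(D-y)_+=I$.

*Success when $D<0$.* By Lemma 7(i), $-\log p$ has mean at most $\ell((F-\sigma z)_++o(1))$ and variance $O(\ell)$. If $\kappa>0$, then $2(F-\sigma z)_+<\kappa$, and Chebyshev's inequality gives $K\rho_x\to\infty$ in probability. If $\kappa=0$, then $F<\sigma z$, and Gaussian concentration gives $\mathbb E(1-p)\le V^{-c}$. Hence $\mathbb E\rho_x\ge1-HV^{-c}\to1$. ∎

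### C.2 Proof of Theorem 5(b)

Running the decoder with every submission rejected produces a list of at most $K$ traces. The decoder succeeds exactly when this list contains $y^\star$.

Let $\mathbb P$ be the joint law of $y^\star$ and the logits. Let $\mathbb Q$ be their law when all features have mean zero. Under $\mathbb Q$, the trace $y^\star$ is independent of the list, so success has probability at most $K/V^H$.

Let $S$ be the sum of the logits along $y^\star$, divided by $\|w\|\sqrt{H\ell}$. It is standard normal under $\mathbb Q$. The likelihood ratio is $d\mathbb P/d\mathbb Q=e^{mS-m^2/2}$ with $m=z(w)\sqrt{H\ell}$. The Neyman–Pearson lemma gives the inequality. Its asymptotic form follows from $\Phi^{-1}(K/V^H)=-(\sqrt{1-\kappa}+o(1))\sqrt{H\ell}$. ∎

### C.3 Proof of Theorem 5(c)

Put $a=\sqrt{1-\kappa}$. Taking $\theta=a$ in the definition of $F$ gives $D\ge a-z$. Equality holds exactly when $\min\{\sigma,1\}=a$, and then $I=(a-z)_+^2$.

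Now suppose $0<z<a$ and equality fails. Put $y_0=a-z$. If $\sigma\ge y_0$, the choice $y=y_0$ gives $I>y_0^2$. If $\sigma<y_0$, the choice $y=\sigma$ gives

$$I\ge a^2-2\sigma z>a^2-2y_0z=y_0^2+z^2.\qquad∎$$

## D Weight Ensembling Theory

### D.1 Proof of Theorem 1

The claims about Pass@K follow from the claims about alignment, by Theorems 4 and 5. Note that $\beta=z(h^0)^2<1$. Until $\|h\|_M$ reaches $1$, the base coordinates equal $1$ and $h_j=1-e^{-\lambda_jt}$.

**The case $J=1$.** If $\|h\|_M$ reached $1$ while $h_1\le r_1$, then $z(h)=\langle h,r\rangle_M\ge1$ at that time, which is excluded. So the trajectory passes through $r$. By Cauchy–Schwarz, $r$ maximizes $z$, and interpolation cannot help.

**The case $J\ge2$.** By Lemma 6, the times with $\|h\|_M<1$ form a bounded interval. So either $z_{\rm SFT}$ is approached at times with $\|h\|_M\ge1$, or it is attained at a time $t^\star$ with $\|h(t^\star)\|_M<1$.

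*Optimum in the second phase.* When $\|h\|_M\ge1$, Lemma 6 shows that $u=h/\|h\|_M$ has all coordinates at most $1$. Hence $\langle u,h^0\rangle_M\le\beta$, and

$$z(u+\varepsilon h^0)\ge\frac{z(h)+\varepsilon\beta}{\sqrt{1+2\varepsilon\beta+\varepsilon^2\beta}}.$$

With $z_{\rm SFT}$ in place of $z(h)$, the right side has derivative $\beta(1-z_{\rm SFT})>0$ at $\varepsilon=0$. Fix $\varepsilon>0$ for which it exceeds $z_{\rm SFT}$, and then take $z(h)$ close enough to $z_{\rm SFT}$. The vector $u+\varepsilon h^0$ is a positive multiple of an interpolation with $\delta\in(0,1)$, as required.

*Optimum in the first phase.* At $h=h(t^\star)$, put

$$\chi=\langle h,r\rangle_M/\|h\|_M^2,\qquad g=r-\chi h.$$

Then $\langle g,h\rangle_M=0$, and the derivative of $z$ in a direction $y$ is $\langle g,y\rangle_M/\|h\|_M$. In the direction $h^0-h$ this equals $\beta(1-\chi)/\|h\|_M$. It therefore suffices to prove $\chi<1$.

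We have $t^\star>0$, because at time zero the derivative of $z$ along the trajectory is $\sum_js_j\lambda_j/\sqrt\beta>0$. Let $\omega(\lambda)=\lambda/(e^{\lambda t^\star}-1)$. This function is positive and strictly decreasing, and $\dot h_j=\omega(\lambda_j)h_j$ at $t^\star$.

Suppose $\chi\ge1$. Stationarity at $t^\star$ and the identity $\langle g,h\rangle_M=0$ give

$$\sum_jM_jg_jh_j\,\omega(\lambda_j)=0,\qquad\sum_jM_jg_jh_j=\beta(\chi-1)\ge0. \tag{9}$$

Using $\lambda_j/h_j=\omega(\lambda_j)+\lambda_j$, we compute

$$\Big(1+\frac{s_j}{\alpha_j}\Big)g_j=\chi h_j\Big(\frac{s_j}{\alpha_j\lambda_j}\,\psi(\lambda_j)-1\Big),\qquad\psi(\lambda)=\frac{\omega(\lambda)}\chi-\Big(1-\frac1\chi\Big)\lambda.$$

Since $\chi\ge1$, the function $\psi$ is strictly decreasing. If $g_j\ge0$, then $s_j$ and $\psi(\lambda_j)$ are positive, and (4) gives $g_k>0$ for all $k>j$. So there is an index $j_0$ with $g_j<0$ for $j<j_0$ and $g_j>0$ for $j>j_0$.

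In the sum

$$\sum_jM_jg_jh_j\big(\omega(\lambda_j)-\omega(\lambda_{j_0})\big),$$

every term with $j\ne j_0$ is positive. There is such a term because $J\ge2$. But (9) says that the sum is at most zero. This contradiction proves $\chi<1$. ∎

### D.2 Proof of Theorem 2

**(a)** Let $h=\sum_{k=1}^m\delta_kh(t_k)$ and $a_k=\delta_k\|h(t_k)\|_M$. All coordinates are nonnegative, so $\|h\|_M^2\ge\sum_ka_k^2$. Therefore

$$\langle h,r\rangle_M\le z_{\rm SFT}\sum_ka_k\le z_{\rm SFT}\sqrt m\,\|h\|_M.$$

**(b)** For $\eta>0$ and $\lambda\in(0,1)$, take $\beta_0=\beta$ and

$$(\lambda_1,\alpha_1,s_1)=\big(1,\,(1+\eta)^2,\,0\big),\qquad(\lambda_2,\alpha_2,s_2)=\big(\lambda,\,1,\,\eta\sqrt\beta/\lambda\big).$$

Conditions (2) and (4) hold. With $x=(1+\eta)h_1$ and $y=s_2h_2$,

$$\langle h,r\rangle_M=\beta+y,\qquad\|h\|_M^2=\beta+x^2+\frac{1+s_2}{s_2^2}\,y^2,\qquad\dot x=1+\eta-\frac xb.$$

*Every checkpoint is weak.* Since $h_2\le\lambda t$, we have $y\le\eta\sqrt\beta\,t$. Since $b\ge\sqrt{\beta+x^2}$, we have $x\ge\eta t$ and $x\ge x_0$, where

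$$\dot x_0=1-\frac{x_0}{\sqrt{\beta+x_0^2}},\qquad x_0(0)=0.$$

The function $x_0$ increases to infinity and does not depend on $\eta$ or $\lambda$. For any $t_1>0$,

$$z(h(t))\le\frac{\beta+y}{\sqrt{\beta+x^2}}\le\begin{cases}\sqrt\beta+\eta t_1,&t\le t_1,\\ \sqrt\beta+\beta/x_0(t_1),&t\ge t_1.\end{cases}$$

Choose $t_1$ large and then $\eta$ small. This gives $z_{\rm SFT}^2<\min\{1,\beta+\varepsilon\}$ for every $\lambda$.

*An interpolation is strong.* Keep $\eta$ fixed and let $\lambda\to0$. Uniformly on bounded time intervals, $y\to\eta\sqrt\beta\,t$, the last term of $\|h\|_M^2$ vanishes, and $x$ converges to the solution of

$$\dot{\bar x}=1+\eta-\frac{\bar x}{\max\{1,\sqrt{\beta+\bar x^2}\}},\qquad\bar x(0)=0.$$

This solution tends to infinity, so $\bar x(t)/t\to\eta$. Put $L=\|h(t)-h^0\|_M$. Choosing $t$ large and then $\lambda$ small gives $y^2/L^2\ge\beta-\varepsilon$ and $y/L^2<1$.

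Set $1-\delta=y/L^2$. The squared norm of the interpolation and its inner product with $r$ both equal $\beta+y^2/L^2$. Its squared alignment is therefore at least $2\beta-\varepsilon$.

**(c)** If $\kappa<1/2$, choose $\beta\in(1/2,1-\kappa)$ and small $\varepsilon$ in (b). Then $z_{\rm WiSE}>1$ and $z_{\rm SFT}^2<1-\kappa$, and Theorems 4 and 5 give the claim.

Conversely, $\mathrm{Pass@1}\to1$ requires $z_{\rm WiSE}\ge1$ by Theorem 5(b). Then $z_{\rm SFT}^2\ge1/2$ by (a). For $\kappa>1/2$, some checkpoint thus has $z>\sqrt{1-\kappa}$. Its Pass@K tends to one by Theorem 5(a) with $\sigma=\sqrt{1-\kappa}$. ∎

### D.3 Proof of Theorem 3

The prior satisfies (2) in probability, with $s_j=\alpha_j\lambda_j/\gamma$. Theorem 4 applies after conditioning on $\Delta$.

**(a)** Only the correct features depend on $\Delta$, and their mean is a sufficient statistic. Given the training set, $\mu$ is Gaussian with mean $\bar\mu=\sum_ar_av_a$ and covariance $\sum_jr_jP_j/(n\ell)$. By (6), $\|\bar\mu\|\to z_{\rm opt}$.

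Condition on the training set. Let $\mathbb P$ be the resulting law of the test problem, and let $\mathbb P_0$ be its law when $\mu=\bar\mu$. The argument of §C.2 applies to the full features under $\mathbb P_0$, with $m=\|\bar\mu\|\sqrt{H\ell}$. It gives

$$\mathbb P_0(\text{success})\le V^{-H(E(\kappa,z_{\rm opt})-o(1))}.$$

Given $y^\star$, the two laws are Gaussian with the same mean. Their covariances differ in at most $d$ orthogonal directions. In each of these, the variance is $1$ under $\mathbb P_0$ and $1+a$ under $\mathbb P$, for some $0\le a\le H/n$. For fixed $q>1$, such a direction contributes the factor

$$(1+a)^{-(q-1)/2}\big(1-(q-1)a\big)^{-1/2}=e^{O_q(a^2)}$$

to $\mathbb E_{\mathbb P_0}(d\mathbb P/d\mathbb P_0)^q$. The product of these factors is $\exp(O_q(dH^2/n^2))=V^{o(H)}$, since $d=O(n\ell)$ and $H/n\to0$.

Hölder's inequality gives $\mathbb P(\text{success})\le\mathbb P_0(\text{success})^{1-1/q}\,V^{o(H)}$. Since $q$ is arbitrary, the posterior mean of Pass@K obeys the stated bound. By Markov's inequality, Pass@K exceeds its posterior mean by a factor $V^{\varepsilon H}$ with probability at most $V^{-\varepsilon H}$.

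**(b)** The clock $d\tau=dt/b$ covers $[0,\infty)$, because $b\le C(1+t)$. In this clock,

$$\frac{dh_j}{d\tau}=\lambda_j(b-h_j). \tag{10}$$

For $\nu>0$, put $r_j^\nu=\lambda_j/(\lambda_j+\nu)$ and $\Theta(\nu)=\sum_jM_j(r_j^\nu)^2$.

*The exponential average exists when $\Theta(\nu)<1$.* Choose $\nu'\in(0,\nu)$ with $\Theta(\nu')<1$, and $A>1$ with $\beta+\Theta(\nu')A^2<A^2$. As long as $b\le Ae^{\nu'\tau}$, equation (10) gives $h_j\le Ar_j^{\nu'}e^{\nu'\tau}$. This in turn gives the strict inequality $b<Ae^{\nu'\tau}$. So the bound holds for all $\tau$, and the integrals

$$B_\nu=\int_0^\infty\nu e^{-\nu\tau}b\,d\tau\ge1,\qquad\bar h^\nu=\int_0^\infty\nu e^{-\nu\tau}h\,d\tau$$

converge. Integrating (10) by parts gives $\nu\bar h_j^\nu=\lambda_j(B_\nu-\bar h_j^\nu)$. That is,

$$\bar h_j^\nu=B_\nu\,r_j^\nu. \tag{11}$$

*The choice $\nu=\gamma$ is allowed.* Suppose $\nu\ge\gamma$ and $\Theta(\nu)<1$. We have $r_j\ge r_j^\nu$, and $\langle h,r\rangle_M\le z_{\rm SFT}\,b$ at all times. Therefore

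$$B_\nu\Theta(\nu)\le\langle\bar h^\nu,r\rangle_M\le z_{\rm SFT}B_\nu.$$

So on $[\gamma,\infty)$, the function $\Theta$ takes no value in $(z_{\rm SFT},1)$. It is continuous and tends to zero at infinity. Hence $\Theta(\gamma)\le z_{\rm SFT}<1$.

Now take $1-\delta=1/B_\gamma$. The only base coordinate is constantly $1$, so (11) gives $\delta h^0+(1-\delta)\bar h^\gamma=r$. This point has alignment $z_{\rm opt}$. The error bound in Theorem 4 is integrable against these weights, since $1+t\le Cb$. The actual average of checkpoints thus has the same limiting alignment, and Theorem 5(c) applies.

Finally, a probability average in $\mathbb R^J$ lies in the convex hull of the points averaged. The trajectory is connected, so $J$ checkpoints suffice by the Fenchel–Bunt theorem.

**(c)** By Cauchy–Schwarz,

$$z(h(t))\le\frac\beta{\|h(t)\|_M}+\Big(\sum_jM_jr_j^2\Big)^{1/2}.$$

When $z_{\rm opt}=1$, the last term equals $\sqrt{1-\beta}<1$. The growth bound in Lemma 6 is locally uniform in the parameters. So there is a time $t_1$ such that $z(h(t))\le1-c$ for all $t\ge t_1$ and all nearby parameters.

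At the given parameters, $z(h(t))\le\|r\|_M=1$. Equality would force $h(t)=r$, since both vectors have base coordinate $1$. Then $\|h(t)\|_M=1$, so $b=1$ up to time $t$, and

$$e^{\lambda_jt}=1+\lambda_j/\gamma\qquad\text{for every }j.$$

This equation has at most one positive root in $\lambda$, whereas $J\ge2$. Hence $\max_{t\le t_1}z(h(t))<1$. Solutions of (3) depend continuously on the parameters, so the inequality persists on a neighborhood. ∎
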